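\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\col}{\bm{\phi}}

\begin{document}
\title{The Random Frequency Diverse Array: A Short Proof of the Gaussian Beampattern Law and a Direct Guarantee for Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Liu, Ruan, Wang, and Nehorai that the beampattern of a Random Frequency Diverse Array (RFDA) is asymptotically Gaussian, with an explicit mean and covariance matrix. The proof consists of one scalar identity and one Taylor expansion. It invokes no limit theorem, and it yields an error bound that is uniform in direction, range, and frequency distribution. We then consider the recovery guarantee which the same authors deduce from this theorem. Their intermediate coherence bound does not hold in general, and the guarantee can fail for a single target. For two or more targets, we prove the guarantee with its original constant at finite array size, by examining triples of columns of the observing matrix.
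\end{abstract}

\begin{IEEEkeywords}
Frequency diverse array, beampattern, Gaussian approximation, basis pursuit.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{andomization} is a classical way to remove ambiguities from the response of an array, and the resulting sidelobes have been studied statistically since the work of Lo on randomly spaced elements \cite{lo}. The Random Frequency Diverse Array (RFDA), introduced by Liu, Ruan, Wang, and Nehorai \cite{liu}, randomizes the carrier frequencies instead of the positions, and thereby separates direction from range.

The main analytical result on RFDA is \cite[Theorem~1]{liu}, which gives the asymptotic distribution of the beampattern. Its proof appeals to the Lyapunov central limit theorem, evaluates the variance, expands a double sum for the complex second moment, solves for three real moments, and finally rotates the covariance matrix. The on-grid case reappears for frequency agile radar in \cite[Lemma~7]{huang}, where a degenerate grid point is treated separately. However, neither statement quantifies the error.

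From the Gaussian law, a bound on the mutual coherence is inferred in \cite[Lemma~1]{liu}. Combined with the criterion of Fuchs \cite{fuchs}, it leads to a guarantee for basis pursuit (BP) \cite[Theorem~2]{liu}. However, this inference treats a limiting distribution as exact far into its tail. The corresponding guarantee in \cite[Theorem~10]{huang} also rests on limiting tails, and asks for twice as many measurements. In \cite{mishra}, the coherence of a related radar matrix is controlled by the bounded differences inequality. For Fourier matrices with uniformly sampled rows, restricted isometry estimates \cite{rudelson} have a better dependence on the target number, but they concern another sampling model and do not give the constant of \cite{liu}.

This work makes three contributions.
\begin{enumerate}
\item We prove \cite[Theorem~1]{liu} in two short steps, with no case distinction and with an explicit error. The covariance matrix is read off from the variance of one projection. Gaussianity comes from replacing the summands one at a time, which is Lindeberg's classical idea \cite{lindeberg} (see \cite{chin} for an exposition).
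\item We show that the coherence bound of \cite{liu} can fail, and so can the single-target case of its recovery guarantee.
\item We prove that guarantee for two or more targets, using neither the Gaussian law nor the criterion of Fuchs. This argument is longer than the deduction in \cite{liu}, but we know of no earlier valid proof with the same constant.
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:beam} contains the whole proof of the main theorem and does not depend on what follows it. Sparse recovery is treated in Section~\ref{sec:perf}, and Section~\ref{sec:conc} concludes.

\textit{Notations}: $j=\sqrt{-1}$; $\E$ and $\mathbb{V}$ denote expectation and variance; $(\cdot)^*$, $(\cdot)^T$, and $(\cdot)^H$ denote conjugate, transpose, and conjugate transpose; $\mathbb{Z}_N$ is the group of integers modulo $N$; $\mathbb{C}$ is identified with $\mathbb{R}^2$ when we speak of covariances and Gaussian variables.

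\section{Signal Model}
\label{sec:model}

The array has $N$ elements, and the $n$th one transmits at $f_c+m_n\Delta f$. The variables $m_0,\dots,m_{N-1}$ are \textit{i.i.d.} with an even distribution, so that $\Phi(p)=\E\{e^{j2\pi m_np}\}$ is real. At normalized direction difference $q$ and normalized range difference $p$, the beampattern is \cite{liu}
\begin{equation}
\label{eq:beta}
\beta(q,p)=\frac{e^{j\alpha}}{N}\sum_{n=0}^{N-1}c_ne^{j2\pi m_np},
\qquad c_n=e^{j2\pi(n-\frac{N-1}{2})q},
\end{equation}
where $\alpha=2\pi pf_c/\Delta f$. We write
\[
S_N(q)=\sum_{n}c_n=\frac{\sin N\pi q}{\sin\pi q},
\]
extended by continuity, and note that $\sum_nc_n^2=S_N(2q)$.\footnote{This is the function denoted by $S_a^N$ in Theorem~1 of \cite{liu}. The definition printed in the arXiv version has an extra factor $1/N$, which is incompatible with that theorem because $\beta(0,0)=1$.}

\section{The Beampattern of RFDA}
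\label{sec:beam}

The following theorem is \cite[Theorem~1]{liu}, with the word ``asymptotically'' made quantitative.

\begin{theorem}
\label{th:gauss}
The vector $\bm{\beta}=[\Re\beta(q,p),\Im\beta(q,p)]^T$ has mean and covariance matrix
\[
\E\{\bm{\beta}\}=\frac{S_N(q)\Phi(p)}{N}\begin{bmatrix}\cos\alpha\\ \sin\alpha\end{bmatrix},
\qquad
\mathbf{M}=\begin{bmatrix}
\sigma_r^2\cos^2\alpha+\sigma_i^2\sin^2\alpha&(\sigma_r^2-\sigma_i^2)\sin\alpha\cos\alpha\\
(\sigma_r^2-\sigma_i^2)\sin\alpha\cos\alpha&\sigma_r^2\sin^2\alpha+\sigma_i^2\cos^2\alpha
\end{bmatrix},
\]
where, with $A=1-\Phi^2(p)$ and $B=\Phi(2p)-\Phi^2(p)$,
\[
\sigma_r^2=\frac{1}{2N}\Big[A+\frac{S_N(2q)}{N}B\Big],\qquad
\sigma_i^2=\frac{1}{2N}\Big[A-\frac{S_N(2q)}{N}B\Big].
\]
Moreover, $\bm{\beta}$ is asymptotically jointly Gaussian. Precisely, let $\bm{\beta}'$ be Gaussian with this mean and covariance matrix, and let $f\in C^3(\mathbb{R}^2)$ have third derivative bounded by $L$ along every unit direction. Then
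\begin{equation}
\label{eq:error}
\big|\E\{f(\bm{\beta})\}-\E\{f(\bm{\beta}')\}\big|\le LA/N^2.
\end{equation}
\end{theorem}

\textbf{Proof:} The variables $\xi_n=e^{j2\pi m_np}-\Phi(p)$ are independent and centered, with $|\xi_n|\le2$, $\E|\xi_n|^2=A$, and $\E\xi_n^2=B$. By (\ref{eq:beta}),
\begin{equation}
\label{eq:center}
\beta=\frac{e^{j\alpha}}{N}\Big[S_N(q)\Phi(p)+\sum_nc_n\xi_n\Big],
\end{equation}
which gives the mean. Variances of independent terms add, and $2(\Re z)^2=|z|^2+\Re(z^2)$. Hence, for every angle $\varphi$,
\[
\mathbb{V}\{\Re(e^{-j\varphi}\beta)\}
=\frac{NA+S_N(2q)B\cos2(\alpha-\varphi)}{2N^2}
=\sigma_r^2\cos^2(\alpha-\varphi)+\sigma_i^2\sin^2(\alpha-\varphi).
\]
This is the quadratic form of $\mathbf{M}$ at $[\cos\varphi,\sin\varphi]^T$, so $\mathbf{M}$ is the covariance matrix.

Now replace the $\xi_n$ in (\ref{eq:center}), one at a time, by independent centered Gaussian variables $\xi_n'$ with the same $2\times2$ covariance. The final sum is distributed as $\bm{\beta}'$. At the $n$th step, expand $f$ to second order about the sum with its $n$th term omitted. By independence, the Taylor polynomial has the same expectation for $\xi_n$ and for $\xi_n'$, so $\E f$ changes by at most $L(\E|\xi_n|^3+\E|\xi_n'|^3)/(6N^3)$. Here $\E|\xi_n|^3\le2A$, and
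$\E|\xi_n'|^3\le(\E|\xi_n'|^2\,\E|\xi_n'|^4)^{1/2}\le(3A^3)^{1/2}\le2A$.
Adding the $N$ changes gives (\ref{eq:error}). \hfill$\square$

\textit{Remarks}: Inequality (\ref{eq:error}) contains the usual forms of asymptotic normality.
\begin{enumerate}
\item Let $F$ be smooth with compact support, and take $f(\mathbf{x})=F(\sqrt N(\mathbf{x}-\E\bm{\beta}))$. The error is then $O(N^{-1/2})$, with a constant depending only on $F$. Since $N\mathbf{M}$ has trace $A\le1$, the rescaled laws are tight, so the error tends to zero for every bounded continuous $F$. The matrix $\mathbf{M}$ may be singular, and $q$, $p$, and the law of $m_n$ may vary with $N$. This covers the choice $q=1/(2N)$ in \cite[Corollary~1]{liu}.
\item For fixed $q$, $p$, and $\Phi$, the ratio $S_N(2q)/N$ either tends to $0$ or always equals $\pm1$. So, for large $N$, each of $\sigma_r^2,\sigma_i^2$ is either zero or of exact order $1/N$. The error therefore remains $O(N^{-1/2})$ when the nonconstant principal components of $\bm{\beta}$ are standardized to unit variance.
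\end{enumerate}

\section{Performance Analysis}
\label{sec:perf}

In this section, $m_n+(M-1)/2$ is uniform on $\{0,\dots,M-1\}$, and the targets lie on the grid $q=k/N$, $p=l/M$. We assume $M,N\ge2$; with one element, all steering vectors are parallel.

Let $\Gamma=\mathbb{Z}_N\times\mathbb{Z}_M$. For $a=(k,l)\in\Gamma$, we call $l$ the range index of $a$, and set $\chi_a(n,i)=e^{j2\pi(kn/N+li/M)}$. For a function $Y$ on $\Gamma$, put
\[
\av{Y}=\frac1N\sum_{n=0}^{N-1}Y(\omega_n),\qquad \omega_n=\Big(n,\,m_n+\frac{M-1}{2}\Big).
\]
Up to order, unit-modulus factors, and a common scale, none of which affects BP, the columns of the observing matrix $\mathbf{\Phi}$ are the unit vectors $\col_a=N^{-1/2}[\chi_a(\omega_n)]_n$. Thus $\col_b^H\col_a=\av{\chi_{a-b}}$, and this vanishes if $a\ne b$ have the same range index. Let $\mathcal{D}$ be the set of elements with nonzero range index, and let $D=|\mathcal{D}|=(M-1)N$.

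We say that BP recovers $\mathbf{x}$ if $\mathbf{x}$ is the unique minimizer of $\|\mathbf{z}\|_1$ subject to $\mathbf{\Phi z}=\mathbf{\Phi x}$. For $0<\epsilon\le1$, \cite[Theorem~2]{liu} asserts that $K$ targets are recovered with probability greater than $1-\epsilon$ when
\begin{equation}
\label{eq:K}
K\le\frac12\Big(1+\sqrt{\frac{N}{\ln D-\ln\epsilon}}\Big).
\end{equation}

\subsection{Limitations of Mutual Coherence}

The mutual coherence is $\mu=\max_{d\in\mathcal{D}}|\av{\chi_d}|$, and \cite[Lemma~1]{liu} states that $\Pr\{\mu\ge r\}\le De^{-Nr^2}$. Fix an even $M$ and $0<r<1$, and let $d=(0,M/2)$. Then $\av{\chi_d}$ is the average of $N$ independent fair signs. By Stirling's formula, $\Pr\{\mu\ge r\}\ge e^{-NI(r)-o(N)}$, where
\[
I(r)=\frac{(1+r)\ln(1+r)+(1-r)\ln(1-r)}{2}=\sum_{i\ge1}\frac{r^{2i}}{2i(2i-1)}\le r^2\ln2 .
\]
So the stated bound fails for large $N$.

The same $d$ affects the guarantee itself when $K=1$. With probability $2^{-N}$ we have $\col_d=\col_0$, and a target at $0$ is not recovered. Yet (\ref{eq:K}) allows $\epsilon=De^{-N}$, which is smaller than $2^{-N}$ for large $N$, for example when $M=64$ and $N=128$.

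A valid bound on the failure probability for $K=1$ is $D2^{1-N}$. Indeed, if $\mu<1$, then $\sum_bz_b\col_a^H\col_b=1$ and $\|\mathbf{z}\|_1\le1$ force $z_a=1$. Failure therefore requires that $\chi_d(\omega_n)$ be constant in $n$ for some $d\in\mathcal{D}$, which has probability at most $2^{1-N}$ for each $d$.

\subsection{Triple Based Performance Guarantee}

From now on, $K\ge2$ and $r=1/(2K-1)$. The coherence condition $\mu<r$ is violated by a single large sidelobe. We replace it by a weaker, one-sided condition on the average of three correlations.

\begin{definition}
A set $T$ of three distinct indices is \textit{bad} if $\|\sum_{a\in T}u_a\col_a\|_2^2\le3(1-2r)$ for some complex numbers $u_a$ of modulus one.
\end{definition}

Testing a matrix on vectors with entries of equal modulus is in the spirit of \cite{bourgain}, and the next proof opens with the standard null space argument \cite{gribonval}. We have not seen the criterion itself elsewhere.

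\begin{lemma}
\label{le:triple}
If a matrix has more than $K$ columns, all of unit norm, and no bad triple, then BP recovers every vector with at most $K$ nonzero entries.
\end{lemma}

\textbf{Proof:} Otherwise $\|\mathbf{x}+\mathbf{h}\|_1\le\|\mathbf{x}\|_1$ for such a vector $\mathbf{x}$ and a nonzero null vector $\mathbf{h}$. Then the support of $\mathbf{x}$, and hence the set $\mathcal{S}$ of the $K$ largest entries of $\mathbf{h}$, carries at least half of $\|\mathbf{h}\|_1$. After scaling, we can write $h_a=w_au_a$, where the weights $w_a\ge0$ sum to one on $\mathcal{S}$ and also on its complement, $|u_a|=1$ on $\mathcal{S}$, and $|u_a|\le1$ elsewhere. At least two weights in $\mathcal{S}$ are positive, since no column is zero.

Put $G_{ab}=r+\Re(u_a^*u_b\col_a^H\col_b)$. For distinct $a,b,c$, we have $G_{ab}+G_{bc}+G_{ca}>0$. For unit moduli this is the hypothesis, and it extends to smaller moduli because the expression is real-affine in each of $u_a,u_b,u_c$.

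Since $\mathbf{h}$ is a null vector, $\sum_bw_bG_{ab}=2r$. For $a\in\mathcal{S}$ we have $G_{aa}=1+r=2Kr$, so
\[
\sum_{b\ne a}w_bG_{ab}=2r(1-Kw_a)=2r\sum_{b\in\mathcal{S}}(w_b-w_a).
\]
Multiply by $w_a(1-w_a)$ and sum over $a\in\mathcal{S}$. On the left, $G_{ab}$ receives the coefficient $w_aw_b(2-w_a-w_b)$ if $a,b\in\mathcal{S}$, and $w_aw_b(1-w_a)$ if $a\in\mathcal{S}$, $b\notin\mathcal{S}$. The result is therefore
\[
\sum_{\substack{T=\{a,b,c\}\\ |T\cap\mathcal{S}|\ge2}}w_aw_bw_c\,(G_{ab}+G_{bc}+G_{ca})
=-2r\sum_{\{a,b\}\subset\mathcal{S}}(w_a-w_b)^2(1-w_a-w_b).
\]
The left side is positive and the right side is not, a contradiction. \hfill$\square$

\begin{lemma}
\label{le:prob}
Let $t=Nr^2$. If $t\ge\ln D$, the probability that $\mathbf{\Phi}$ has a bad triple is less than $De^{-t}$.
\end{lemma}

\textbf{Proof:} This is a union bound, which is carried out in the Appendix. \hfill$\square$

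\begin{theorem}
\label{th:bp}
If $K\ge2$ satisfies (\ref{eq:K}), then with probability greater than $1-\epsilon$, BP recovers every scene of at most $K$ targets on the grid from its noiseless echo.
\end{theorem}

\textbf{Proof:} Condition (\ref{eq:K}) says that $De^{-t}\le\epsilon$. In particular, $t\ge\ln D$, and $N\ge(2K-1)^2\ln2>K$. Apply Lemmas~\ref{le:triple} and~\ref{le:prob}. \hfill$\square$

\section{Conclusion}
\label{sec:conc}

We derived the Gaussian law of the RFDA beampattern by centering the random phasors, computing the variance of one projection, and replacing the phasors by Gaussian variables. The argument holds for every even frequency distribution and gives a uniform error bound. We also showed that the recovery guarantee of \cite{liu} is valid with its original constant for $K\ge2$, although the coherence bound behind it is not, and we corrected the case $K=1$.

\appendix[Proof of Lemma~\ref{le:prob}]

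Since $r\le1/3$, the hypothesis gives $N\ge9\ln((M-1)N)$. For $M=2$, $M=3$, and $M\ge4$, respectively, this forces $N\ge31,40,44$, and hence
\begin{equation}
\label{eq:range}
D\ge31,\ 80,\ 132,\qquad t\ge3.43,\ 4.38,\ 4.88.
\end{equation}

\subsection{A Lower Tail Bound}

We first recall an estimate of Bennett and Hoeffding \cite{bennett,hoeffding}, with its proof. Define the increasing function $V(v)=(1+v)^2/4$ for $0\le v\le1$ and $V(v)=v$ for $v\ge1$. Let $Y\ge-1$ have mean zero and mean square $v$ under the uniform distribution on $\Gamma$. Then, for $\lambda,s\ge0$,
\begin{equation}
\label{eq:tail}
\E\{e^{-\lambda N\av{Y}}\}\le e^{N\lambda^2V(v)/2},\qquad
\Pr\{\av{Y}\le-s\}\le e^{-Ns^2/(2V(v))}.
\end{equation}

By independence and the arithmetic-geometric mean inequality, the expectation is at most the $N$th power of the uniform mean of $e^{-\lambda Y}$. On $y\ge-1$, the function $e^{-\lambda y}$ lies below the quadratic that meets it at $-1$ and is tangent to it at $v$, because its third derivative is nonpositive. The centered distribution on $\{-1,v\}$ has the same first two moments as $Y$, so that uniform mean is at most
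\[
e^{\psi(\lambda)}\triangleq\frac{ve^{\lambda}+e^{-\lambda v}}{1+v}.
\]
Here $\psi(0)=\psi'(0)=0$ and $\psi''=(1+v)^2\rho(1-\rho)$, where $\rho=ve^\lambda/(ve^\lambda+e^{-\lambda v})\ge v/(1+v)$. Thus $\psi''\le V(v)$, which gives the first inequality. The second follows from Markov's inequality with $\lambda=s/V(v)$.

\subsection{One Triple}

For a triple $T=\{a,b,c\}$ and unit-modulus coefficients $u$, let
\[
Y_u=\frac13\Big|\sum_{i\in T}u_i\chi_i\Big|^2-1=\frac13\sum_{i\ne i'\in T}u_iu_{i'}^*\chi_{i-i'} .
\]
Then $T$ is bad exactly when $\av{Y_u}\le-2r$ for some $u$. Denote the mean square of $Y_u$ on $\Gamma$ by $v_u$; it is computed by orthonormality of the $\chi_d$. Let $\E_u$ average over independent uniform phases. We claim that, for $\gamma\ge1$,
\begin{equation}
\label{eq:one}
\Pr\{T\text{ is bad}\}\le8\gamma t\,e^{-2\gamma t}\,\E_u\{e^{\gamma^2tV(v_u)/2}\}.
\end{equation}
In particular, the probability is at most $8\gamma te^{-\gamma t}$ if $\gamma V(v_u)\le2$ for all $u$.

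Fix frequencies for which $T$ is bad, with witness $u^\circ$, so that $y\triangleq-\gamma rN\av{Y_{u^\circ}}\ge2\gamma t$. Write $u_i=u_i^\circ e^{j\theta_i}$. Average $-\gamma rN\av{Y_u}$ over the six permutations of $(\theta_a,\theta_b,\theta_c)$ and over a simultaneous change of sign. The sine terms cancel, and the result is $yC$, where
\[
C=\tfrac13\big[\cos(\theta_a-\theta_b)+\cos(\theta_b-\theta_c)+\cos(\theta_c-\theta_a)\big].
\]
These operations preserve the law of the phases, so by convexity $\E_u\{e^{-\gamma rN\av{Y_u}}\}\ge\E_u\{e^{yC}\}$.

In the last expectation, we may take $\theta_c=0$ and $(\theta_a,\theta_b)$ uniform on $[-\pi,\pi]^2$. Then $C\ge1-Q/3$, with $Q=\theta_a^2-\theta_a\theta_b+\theta_b^2$. The ellipse $\{Q\le s\}$ has area $2\pi s/\sqrt3$, and lies in the square when $s\le3\pi^2/4$. Since $y\ge2\gamma t\ge2$,
\[
\E_u\{e^{yC}\}\ge\frac{e^y}{2\sqrt3\,\pi}\int_0^{3\pi^2/4}e^{-ys/3}\,ds
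=\frac{\sqrt3\,e^y}{2\pi y}\big(1-e^{-\pi^2y/4}\big)
\ge\frac{e^y}{4y}\ge\frac{e^{2\gamma t}}{8\gamma t}.
\]
Markov's inequality, and (\ref{eq:tail}) with $\lambda=\gamma r$, now give (\ref{eq:one}).

\subsection{The Union Bound}

Badness is unchanged when $T$ is translated or negated, so we count triples up to these operations. Two of the six ordered differences of $T$ coincide only if a difference has order two or $T$ is a progression, that is, a translate of $\{-d,0,d\}$. The following cases are therefore exhaustive. In Cases 2--6, the three range indices are distinct, so all differences lie in $\mathcal{D}$ and $M\ge3$.

\begin{enumerate}
\item \textit{Two points share a range index.} Their correlation vanishes, so badness requires $|\av{\chi_d}|\ge3r/2$ for some $d\in\mathcal{D}$. If $2d\ne0$, then $\av{\Re(\zeta\chi_d)}\le-\frac{3r}{2}\cos\frac{\pi}{12}$ for a twelfth root of unity $\zeta$. By (\ref{eq:tail}) with $v=1/2$, the at most $D/2$ pairs $\pm d$ contribute at most $6De^{-1.86t}$. At most two $d\in\mathcal{D}$ satisfy $2d=0$, and none if $M$ is odd. By (\ref{eq:tail}) with $Y=\pm\chi_d$, they contribute at most $4e^{-t}$.

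\item \textit{The six differences are distinct.} Then $v_u=2/3$, and we take $\gamma=2.88$. By choosing the origin, the order, and the sign, each class is written as $\{0,d,d'\}$ for twelve distinct pairs $(d,d')\in\mathcal{D}^2$. So there are at most $D^2/12\le De^t/12$ classes.

\item \textit{$T=\{0,d',d\}$ is not a progression, and $2d'=0$.} No other difference has order two, since two such differences would both have range index $M/2$, and the third would have range index $0$. So $\pm d$ and $d'\pm d$ are distinct, $v_u\le8/9$, and we take $\gamma=2.24$. These four choices of the third point give the same class, and there are at most two choices of $d'$. So there are at most $D/2$ classes, and none if $M$ is odd.

\item \textit{$T=\{-d,0,d\}$, with $d$ of order at least five.} There are at most $D/2$ classes. Here $v_u=(2|z|^2+2)/9\le10/9$, where $z=u_du_0^*+u_0u_{-d}^*$. With probability $1/2$ over $u$, we have $|z|^2\le2$ and so $v_u\le2/3$. For $\gamma=1.8$, the bound (\ref{eq:one}) is thus at most $7.2\,te^{-1.8t}(1+e^{-0.675t})$.

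\item \textit{$T=\{-d,0,d\}$, with $d$ of order four.} Up to sign, $d=(k,M/4)$ with $4k=0$, so there are at most four classes. Here $v_u\le4/3$, and we take $\gamma=1.5$.

\item \textit{$T=\{-d,0,d\}$, with $d$ of order three.} Up to sign, $d=(k,M/3)$ with $3k=0$, so there are at most three classes. The function $1+Y_u$ depends only on the cube root of unity $\chi_d$, and its three values are nonnegative with sum $3$. Badness therefore requires $\av{3\cdot\mathbf{1}_{\{\chi_d=\zeta\}}-1}\le-2r$ for some cube root of unity $\zeta$. By (\ref{eq:tail}) with $v=2$, the total contribution is at most $9e^{-t}$.
\end{enumerate}

Table~\ref{tab} lists these contributions divided by $De^{-t}$. Each expression is nonincreasing in $t$ and in $D$ over the range (\ref{eq:range}), so it suffices to evaluate it at the endpoints given there. Every column sums to less than one, which proves Lemma~\ref{le:prob}. \hfill$\square$

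\begin{table}[!h]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Contributions divided by $De^{-t}$, rounded upward}
\label{tab}
\begin{tabular}{c|l|ccc}
\hline
Case & Upper bound & $M=2$ & $M=3$ & $M\ge4$\\
\hline
1 & $6e^{-0.86t}$, plus $4/D$ if $M$ is even & 0.45 & 0.14 & 0.13\\
2 & $1.92\,te^{-0.88t}$ & -- & 0.18 & 0.13\\
3 & $8.96\,te^{-1.24t}$ & -- & -- & 0.11\\
4 & $3.6\,te^{-0.8t}(1+e^{-0.675t})$ & -- & 0.50 & 0.37\\
5 & $48\,te^{-t/2}/D$ & -- & -- & 0.16\\
6 & $9/D$ & -- & 0.12 & 0.07\\
\hline
 & Sum & 0.45 & 0.94 & 0.97\\
\hline
\end{tabular}
\end{table}

\end{document}
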